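\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\parskip 1ex

\title{Deterministic Leader Election and Setup\\
in $\Theta(\log\log n)$ Time on a CRCW PRAM\\
with Linear Memory and Static Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long the processors of a faulty Parallel Random Access Machine (PRAM) need to find one another.
The machine has $n$ processors and $\Theta(n)$ memory cells, and allows concurrent reading and writing.
Any constant fractions, smaller than one, of the processors and of the cells may be faulty.
The faults are static, and a faulty cell is recognized when it is accessed.
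We show that deterministic leader election on this machine takes time $\Theta(\log\log n)$.
In the same time the machine can be set up so that it then simulates, deterministically and with constant slowdown, a fault-free Common CRCW PRAM with $n^{1-\eps}$ processors and $\Omega(n)$ cells, for any fixed $\eps>0$.
The fastest earlier deterministic setup methods known to us take logarithmic time, and we show that leader election requires logarithmic time if writing is exclusive.
\end{abstract}

\section{Introduction}

The processors of a concurrent-read concurrent-write (CRCW) PRAM can coordinate in a single step, because they all know where to meet: any fixed memory cell will do.
Memory faults take this away.
A cell that a deterministic program names as a meeting place may be faulty, and so may a processor that it names as a coordinator.
A faulty machine therefore has to organize itself before it can make use of concurrent access.

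Chlebus, G\k{a}sieniec and Pelc~\cite{CGP} showed how to do this deterministically when constant fractions of both the processors and the cells are faulty.
Their preprocessing forms groups of processors whose ranges double in each phase, and it serves all variants of the PRAM alike.
Any method based on doubling takes at least logarithmic time.
We ask whether this is inherent.
{\em Can concurrent access speed up the setup of a faulty machine, although an adversary who knows the program can destroy the cells at which the processors plan to meet?}

The answer is that it gives an exponential speedup, and no more.
Consider a PRAM with $n$ processors and $m\ge n$ cells, of which at most $f_pn$ processors and $f_sm$ cells are faulty.
Here $0<f_p,f_s<1$ are arbitrary constants.
Faults are static, and memory faults are detectable.
We prove the following for deterministic algorithms and any fixed $0<\eps<1$.
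\begin{enumerate}
\item
If $m=\cO(n)$, then a Common CRCW PRAM elects a unique leader in time $\cO(\log\log n)$.
In the same time it makes the leader known to all but $\eps n$ operational processors, and distributes $n$ tasks among operational processors, $\cO(1)$ to each (Theorem~\ref{t-pre}).
\item
After this preprocessing, the machine simulates a fault-free Common CRCW PRAM with $n^{1-\eps}$ processors and $\Omega(n)$ cells, with constant worst-case slowdown (Theorem~\ref{t-sim}).
\item
Leader election takes at least $(1-o(1))\log\log n$ steps even on a Priority CRCW PRAM (Theorem~\ref{t-crcw}).
It takes at least $\log n-\cO(1)$ steps if writing is exclusive (Theorem~\ref{t-crew}).
\end{enumerate}
The doubly logarithmic lower bound is an effect of having both kinds of faults at once.
If only cells can fail, then the first processor can be the leader.
If only processors can fail, then one concurrent write elects a leader on a Priority machine.

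The algorithms also work for larger $m$, with the time and the slowdown multiplied by $m/n$.
We do not claim that they are optimal in that range.
We do not treat the encoding of input against faults, for which see~\cite{CGP}.

\noindent
{\bf Overview of the simulation.}
There is a preprocessing part, followed by a step-by-step part.

\noindent
{\sc Preprocessing:}
\begin{quote}
Processors and cells are first combined into $\Theta(n)$ nodes, almost all of which work.
The nodes then form crews, whose size grows from $k$ to $k^{1+\Omega(1)}$ in a phase of constant duration.
Crews are merged within districts, which are intervals of nodes.

The difficulty is that the crews of a thinly populated district may be unable to find one another.
If we gave them up, then larger districts would become thinly populated, and the loss could be multiplied by a constant in every phase.
Instead, a well populated district also does the merging for its neighbors in an expander.
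We use one expander on the nodes that maps districts onto districts {\em at all scales at once}.
This lets us bound the losses of all phases together, by one application of a maximal inequality and one application of expansion.
\end{quote}

\noindent
{\sc The simulation proper:}
\begin{quote}
A simulated processor is played by a crew of about $n^{\eps/2}$ nodes, and a simulated cell by one node.
Only a constant number of levels of the hierarchy lie above crews of this size.
A crew locates a cell by descending through these levels, with one parallel scan for each.
\end{quote}

\noindent
{\bf Related work.}
Our model is that of~\cite{CGP}.
The simulation given there assumes $f_p+f_s<1$, a restriction that we do not need.
It has preprocessing time $\cO((\frac mn+\log n)\log n)$ and slowdown $\cO(\log m)$.
Unlike ours, it simulates all $n$ processors, provides $\Omega(m)$ cells also for large $m$, and runs on exclusive-access machines.
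As noted in~\cite{CGP}, the task of linking the processors can be done in time $\cO(\log n)$ for $m=\Theta(n)$, by methods of Diks and Pelc~\cite{DP} and of G\k{a}sieniec and Indyk~\cite{GI}.

Faster randomized solutions are known for memory faults.
Chlebus, Gambin and Indyk~\cite{CGI} simulate $n$ processors with constant slowdown on $n\log n$ processors of a faulty CRCW PRAM.
G\k{a}sieniec and Indyk~\cite{GI} give a work-optimal randomized CRCW simulation with preprocessing time and slowdown $\cO(\log^*n)$.
Word-level operations in such simulations were studied by Indyk~\cite{Indyk}.
Distributing tasks among fault-prone processors is the subject of the Write-All problem of Kanellakis and Shvartsman~\cite{KS}.

The closest algorithm in spirit is the gossip protocol of Haeupler and Malkhi~\cite{HM}, which repeatedly squares the size of clusters and takes an optimal $\Theta(\log\log n)$ rounds.
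It relies on random contacts, and it tolerates initial crashes that are chosen without knowledge of the random bits.
In our setting the adversary knows every contact in advance.

We use two published tools: the Margulis expanders, as analyzed by Gabber and Galil~\cite{GG}, and the approximate prefix sums of Goldberg and Zwick~\cite{GZ}.
Replacing processors by committees goes back to Bracha~\cite{Bracha}, and using expanders to connect almost all operational processors goes back to Dwork et al.~\cite{DPPU}.
Chaudhuri~\cite{Chaudhuri} proved $\Omega(\log\log n)$ bounds for approximate compaction and related problems on fault-free machines.
Those bounds do not cover leader election, which is easy when memory is reliable.
Our CRCW lower bound combines an idea close to the deterministic restrictions of Chaudhuri and Radhakrishnan~\cite{CR} with a degree argument.
Our bound for exclusive writing is a direct application of the degree method of Dietzfelbinger, Kuty{\l}owski and Reischuk~\cite{DKR}.

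Section~\ref{model} defines the model and reduces it to a more convenient one.
Sections~\ref{preprocessing} and~\ref{simulation} present the two parts of the simulation.
Section~\ref{lower} proves the lower bounds.

\section{Model of Computation}
\label{model}

We write $[n]=\{0,\ldots,n-1\}$, and $\log$ denotes the binary logarithm.
The machine has $n$ synchronous processors, indexed by $[n]$, and $m\ge n$ shared cells.
A cell holds a word of $\Theta(\log m)$ bits, initially zero.
A processor has a constant number of reliable local words and the usual arithmetic, shift and bitwise instructions.
In one step it may read or write one cell, and a read returns the content from before the step.

Our algorithms obey the {\em Common\/} rule: processors that write to a cell simultaneously write the same value.
The CRCW lower bound holds for the stronger {\em Priority\/} rule, under which the writer with the smallest index succeeds.
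A CREW machine allows concurrent reading only.

An adversary who knows the algorithm chooses at most $f_pn$ faulty processors and at most $f_sm$ faulty cells before the computation begins.
A faulty processor does nothing.
An access to a faulty cell has no effect, except that the processor learns that the cell is faulty.
The numbers $n,m,f_p,f_s,\eps$ are known to the processors.
Hidden constants may depend on $f_p,f_s,\eps$, and $n$ is assumed to be large in terms of them.
An algorithm {\em elects a leader\/} in $t$ steps if, for every allowed pattern of faults, exactly one operational processor is in a designated leader state after step~$t$.

Let $N=4^a$.
An {\em aligned interval\/} is a subset of $[N]$ of the form $\{c4^h,\ldots,(c+1)4^h-1\}$.
Any two aligned intervals are nested or disjoint.
A family of permutations of $[N]$ is {\em $\gamma$-mixing\/} if, for any two sets $X,Y$ of size at least $\gamma N$, some permutation in the family maps a point of $X$ into~$Y$.

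\begin{lemma}
\label{l-mix}
For every $\gamma>0$ there is a constant $d$ such that, for every $N=4^a$, there are $\gamma$-mixing families of $d$ permutations of each of the following two kinds.
\begin{enumerate}
\item[(a)]
The permutations and their inverses can be evaluated in constant time, given~$a$.
\item[(b)]
The permutations map aligned intervals onto aligned intervals, and can be evaluated in time $\cO(\log\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the four maps that send $(u,v)\in\mathbb{Z}_{2^a}^2$ to
\[
(u+2v,\,v),\qquad (u+2v+1,\,v),\qquad (u,\,v+2u),\qquad (u,\,v+2u+1),
\]
together with their inverses.
They define an expander (\cite{GG}; see \cite[Section~8]{HLW}).
That is, there is an absolute constant $c>0$ such that any set $X$ with $|X|\le N/2$, together with its eight images, covers at least $(1+c)|X|$ points.
Choose $\ell$ with $\gamma(1+c)^\ell>1/2$.
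From a set of size at least $\gamma N$, more than $N/2$ points can be reached in at most $\ell$ moves.
Hence the compositions of at most $2\ell$ of the maps form a $\gamma$-mixing family.

For (a), identify $(u,v)$ with $2^au+v$.
For (b), let $u_0,u_1,\ldots$ and $v_0,v_1,\ldots$ be the bits of $u$ and $v$, starting from the least significant ones.
Identify $(u,v)$ with the number whose base-four digits, starting from the {\em most\/} significant one, are $2u_0+v_0,\ 2u_1+v_1,\ldots$.
The aligned intervals of length $4^{a-h}$ then correspond to the residue classes of $(u,v)$ modulo $2^h$.
Each of our maps permutes these classes, since both it and its inverse are affine with integer coefficients.
Converting between the two representations means reversing and interleaving bits, which takes $\cO(\log a)$ rounds of masking and shifting.
\end{proof}

Fix $\eta=1/100$.
A {\em node machine\/} has $N$ nodes, indexed by $[N]$.
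At most $\eta N$ of them are {\em dead}, and the others are {\em live}.
A live node is a processor that also has a public {\em record\/} of $\beta$ words, for a constant~$\beta$.
In one step a live node may read or write one word in the record of any node, under the Common rule.
If the addressed node is dead, then the accessing node learns this and nothing else happens.

\begin{lemma}
\label{l-nodes}
For every $\beta$ there is a constant $\alpha$ with the following property.
If $N=4^a$ and $n/(16\alpha)\le N\le n/\alpha$, then the faulty PRAM can emulate a node machine with $N$ nodes, in time $\cO(m/n)$ for initialization and for each step.
Each processor runs $\cO(1)$ nodes, and all but $\eps n$ operational processors run at least one live node.
Among the processors running a live node, exactly one is designated as its \emph{owner}.
\end{lemma}

\begin{proof}
We may assume that two words of each record are left free for the emulation.
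Let
\[
\gamma=\min\Bigl\{\frac\eta2,\ \frac\eps2,\ \frac{1-f_p}2,\ \frac{1-f_s}4\Bigr\}.
\]
Take $\pi_1,\ldots,\pi_d$ from Lemma~\ref{l-mix}(a), and put $\alpha=\lceil 2d\beta/(1-f_s)\rceil$.
Partition the processors into $N$ groups, and the cells into $N$ chunks, by their indices modulo~$N$.
A group has at most $2n/N$ processors, and a chunk has at most $2m/N$ cells.

Call a group good if it has an operational processor.
There are at least $(1-f_p)N/2\ge\gamma N$ good groups.
Call a chunk good if it has at least $d\beta$ operational cells.
The other chunks contain at most $d\beta N\le(1-f_s)m/2$ operational cells in total, so there are at least $(1-f_s)N/4\ge\gamma N$ good chunks.

Node $x$ is live if the numbers $\pi_1(x),\ldots,\pi_d(x)$ include the index of a good group and the index of a good chunk.
By mixing, fewer than $2\gamma N\le\eta N$ nodes are dead.
A live node $x$ is run, in identical copies, by all operational processors of the groups $\pi_i(x)$.
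Its record lies in the chunk $\pi_i(x)$ for the least $i$ for which this chunk is good.
It consists of the operational cells numbered $(i-1)\beta+1,\ldots,i\beta$ in that chunk.
Records are disjoint because each $\pi_i$ is a permutation.
Any processor can locate the record of any node, or find that there is no place for it, by scanning $d$ chunks.
This takes time $\cO(m/n)$.

At the start, every live node sets a flag in its record.
From then on, live nodes can be told from dead ones.
The $\cO(1)$ processors running a node write their indices into its record in a fixed order, and the last one to do so is the owner.
To emulate a step, each processor first performs the reads of its at most $d$ nodes, and then, after all reads are over, their writes.
Copies of a node write identical values, so the Common rule is preserved.

Finally, mixing shows that fewer than $\gamma N$ groups are not of the form $\pi_i(x)$ with $x$ live.
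These groups contain at most $2\gamma n\le\eps n$ processors.
\end{proof}

Exact counting is too slow for our purposes.
We use the following substitute, which numbers most of the given items without gaps.

\begin{lemma}
\label{l-select}
For sufficiently large $R$, a fault-free Common CRCW PRAM with $R^2$ processors and $R^2$ cells can do the following deterministically in constant time.
Given bits $x_1,\ldots,x_R$, it selects all but at most $R/\log R$ of the indices $i$ with $x_i=1$, and no other indices.
It numbers the selected indices $0,1,2,\ldots$ in increasing order and finds how many there are.
\end{lemma}

\begin{proof}
Goldberg and Zwick \cite[Theorem~4.2]{GZ} give a deterministic constant-time Common CRCW algorithm which, from bits $z_1,\ldots,z_R$, computes numbers $S_0=0,S_1,\ldots,S_R$ with
\[
S_i-S_{i-1}\ge z_i
\qquad\text{and}\qquad
S_i\le\Bigl(1+\frac1{\log R}\Bigr)(z_1+\cdots+z_i).
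\]
It uses work and space $\cO(R^{3/2})$; see \cite[Proposition~2.6]{KSS} for the space bound.
Rounding down, we may assume that the $S_i$ are integers.

Apply this to $z_i=1-x_i$, and put $y_i=i-S_i$.
Then $y_0=0$ and $y_i-y_{i-1}\le x_i\le1$.
Select $i\ge1$ if $y_i>y_h$ for all $0\le h<i$.
A selected index has $x_i=1$, and the values $y_i$ at the selected indices are $1,2,3,\ldots$ in this order.
So $i$ receives the number $y_i-1$.
The number of selected indices is $\max_iy_i\ge y_R\ge\sum_ix_i-R/\log R$.
The selection and the maximum are found by comparing all pairs at once.
\end{proof}

We call this procedure {\sc Select}.

\section{Preprocessing}
\label{preprocessing}

The aim of preprocessing is to number at least half of the nodes consecutively, and to arrange them in a hierarchy that can be searched quickly.
We first fix the sizes used in the hierarchy and describe what its parts can do.

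\noindent
{\sc 1. Sizes:}
Let $q=\max\{100,\lceil6/\eps\rceil\}$ and $H=\lceil2q\ln(3/\eps)\rceil$.
Let $E$ be a constant that is sufficiently large in terms of~$q$.
Starting from an integer $e_J$, define a decreasing sequence by
\[
e_{j-1}=e_j-\lfloor e_j/q\rfloor.
\]
The terms are indexed so that $e_0$ is the smallest one that is at least $E$, and the sequence is continued down to $e_{-3}$.
In particular $e_0<2E$.
Put
\[
k_j=4^{e_j},\qquad r_j=k_j/k_{j-1},\qquad R_j=r_jr_{j-1}=k_j/k_{j-2},\qquad b_j=k_jR_j.
\]
The number of nodes is $N=b_J=4^{2e_J-e_{J-2}}$.
Increasing the starting value by one multiplies $N$ by $4$ or by $16$.
We take the largest starting value for which $N\le n/\alpha$, so that Lemma~\ref{l-nodes} applies.
The record size $\beta$ needed below depends only on $\eps$, so this choice is not circular.

We have $0.99e_j\le e_{j-1}\le(1-\frac1{2q})e_j$, and hence $J=\cO(\log\log n)$.
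Since $r_j=4^{\lfloor e_j/q\rfloor}$ and $E$ is large, we also have $r_j^{0.98}\le r_{j-1}\le r_j\le k_j^{1/q}$.
These estimates give
\begin{align}
&b_{j-1}\le k_{j+1} &&(0\le j<J), \label{e-span}\\
&k_j/k_{j-5}\ge R_j^2\quad\text{and}\quad k_{j-6}\ge R_j^2 &&(6\le j\le J), \label{e-office}\\
&r_{j+1}\le R_j/\log R_j &&(-1\le j<J), \label{e-round}\\
&\textstyle\sum_{j=-1}^{J}2/\log R_j\le\eta. \label{e-sum}
\end{align}
Indeed, (\ref{e-span}) holds because $r_j$ is nondecreasing in~$j$.
For (\ref{e-office}), note that $R_j^2\le r_j^4$, while $k_j/k_{j-5}\ge r_j^{4.8}$ and $k_{j-6}\ge k_j/r_j^6\ge r_j^{94}$.
Inequality (\ref{e-round}) follows from $R_j\ge r_{j+1}^{1.9}$.
Finally, $\log R_j\ge e_j/q$, so the sum in (\ref{e-sum}) is at most an absolute constant times $q^2/E$.

\noindent
{\sc 2. Crews:}
Two sets of nodes are {\em separated\/} if one lies entirely before the other.
A {\em $0$-crew\/} is a set of $k_0$ live nodes within an aligned interval of length $b_{-1}$.
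For $j\ge1$, a {\em $j$-crew\/} is a union of $r_j$ pairwise separated $(j-1)$-crews within an aligned interval of length $b_{j-1}$.
Thus a $j$-crew has exactly $k_j$ members.
They have {\em ranks\/} $0,\ldots,k_j-1$, in increasing order, and the member of rank $0$ is the {\em head}.
The $i$-crews within a $j$-crew are its consecutive runs of $k_i$ members.

The algorithm maintains a family of pairwise separated crews, all of the same level~$j$.
A member stores in its record its rank and the heads of the $i$-crews that contain it, for $\max\{0,j-H\}\le i\le j$.
We call these levels {\em recent}.
In a crew of a recent level, the head can pass a word to all members in constant time, through its record.
In the same way it can collect a word held by some of the members, provided that they all hold the same word.
A node that is {\em dismissed\/} erases its crew data and never joins a crew again, but its record remains available for passing messages.

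\begin{lemma}
\label{l-find}
Let $i<i'$ be recent levels.
An $i'$-crew that knows the head $h$ of an $i$-crew $C$, and a number $c<k_i$, can find the member of $C$ of rank $c$ in constant time.
Any number of $i'$-crews can do this simultaneously.
\end{lemma}

\begin{proof}
By (\ref{e-span}), $C$ lies within $\{h,\ldots,h+k_{i'}-1\}$.
The member of rank $y$ in the searching crew reads the record of node $h+y$, if this node exists and is live.
It checks whether the stored head of level $i$ is $h$ and the stored rank is congruent to $c$ modulo $k_i$.
Exactly one member succeeds, and it reports to the head of the searching crew.
A searching crew writes only to its own head, so searches do not interfere.
\end{proof}

\begin{lemma}
\label{l-office}
If the current level is $j\ge6$, then every $j$-crew can run its own fault-free Common CRCW PRAM with $R_j^2$ processors and $R_j^2$ cells, with constant slowdown.
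Its $(j-2)$-crews can also access these cells in constant time.
\end{lemma}

\begin{proof}
The processors are played by the heads of its $(j-5)$-crews.
Cell $c$ is a word in the record of the member of rank~$c$.
By (\ref{e-office}) there are enough processors, and all the cells lie in the first $(j-6)$-crew.
That crew has the same head as the whole $j$-crew.
By Lemma~\ref{l-find}, a $(j-5)$-crew or a $(j-2)$-crew can therefore locate any cell in constant time.
Once all the cells requested in a step are located, the accesses are made simultaneously.
\end{proof}

We call this small machine the {\em office\/} of the crew.
It can be cleared in constant time and can run {\sc Select} on $R_j$ bits.
Its processors are nodes, so they can also access the record of any node whose index they know.

The stages of preprocessing are listed in Figure~\ref{fig}.
After Stage~1, time is counted in steps of the node machine.

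\begin{figure}[t]
\rule{\textwidth}{0.75pt}
\begin{description}
\item[\sf Stage 1:] Compute the parameters and start the node machine.
\item[\sf Stage 2:] Form crews of constant size, up to level $6$.
\item[\sf Stage 3:] For $j=6,\ldots,J-1$: choose chiefs in the districts, and let each chief merge the $j$-crews of its neighboring districts into $(j+1)$-crews.
\item[\sf Stage 4:] Choose a chief of the whole machine, and let it number the $J$-crews.
\end{description}
\rule{\textwidth}{0.75pt}
\caption{\label{fig}The stages of preprocessing.}
\end{figure}

\noindent
{\bf Stage 1:} The node machine is started.

Every processor finds $e_J$ by binary search and computes the sequence $(e_j)$.
This takes time $\cO(\log\log n)$.
The sequence has $\cO((\log\log n)^2)$ bits, so it fits in one word.
Then the emulation of Lemma~\ref{l-nodes} begins.
Let $\sigma_1,\ldots,\sigma_{d'}$ be an $\eta$-mixing family as in Lemma~\ref{l-mix}(b).
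Every live node $x$ computes and stores $\sigma_1(x),\ldots,\sigma_{d'}(x)$.

The rest of preprocessing consists of phases $j=-1,0,\ldots,J$.
The {\em districts\/} of phase $j$ are the aligned intervals of length~$b_j$.
Phase $j\ge0$ begins with a family of $j$-crews.
Each of them lies in one district, because $b_{j-1}\le b_j$.

\noindent
{\bf Stage 2:} Crews of constant size are formed.

In phases $j\le5$ the districts have bounded size, so every live node can read its whole district.
In phase $-1$, the live nodes of each district are cut into consecutive groups of $k_0$, which become the $0$-crews.
In phase $j$, for $0\le j\le5$, the $j$-crews of each district are cut into consecutive groups of $r_{j+1}$, which become the $(j+1)$-crews.
An incomplete last group is dismissed.
We regard all districts of these phases as {\em served}.

\noindent
{\bf Stage 3:} Crews are merged.

Consider phase $j\ge6$, and write $R=R_j$.
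A district consists of $R$ {\em segments\/} of length~$k_j$.
The heads of two separated $j$-crews differ by at least $k_j$, so a segment contains at most one such head.
The {\em label\/} of a crew is the position, in $[R]$, of the segment that contains its head.
A district is {\em rich\/} if at least $15/16$ of its nodes belong to crews when the phase begins, and {\em poor\/} otherwise.

\begin{lemma}
\label{l-chief}
Let $6\le j\le J$.
In constant time the crews can choose at most one \emph{chief} crew in each district, and exactly one in each rich district.
A chief has a numbered list of $R/2$ \emph{helper} crews, possibly including itself, and can exchange a separate word with each of them simultaneously in constant time.
\end{lemma}

\begin{proof}
Since $b_j=R^2k_{j-2}$, a district can be cut into $R^2$ intervals of length $k_{j-2}$.
We call them {\em channels\/} and index them by pairs $(u,v)\in[R]^2$.
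A channel is open if it contains a live node.
A $j$-crew consists of $R$ crews of level $j-2$, each as large as a channel.

To send a word from label $u$ to label $v$, the $v$th $(j-2)$-crew of crew $u$ writes it to all nodes of channel $(u,v)$, one node per member.
The $u$th $(j-2)$-crew of crew $v$ reads all these nodes and collects the word at its head.
Then the sender erases the word.
The message arrives exactly when both crews exist and the channel is open.
All pairs can communicate at once.
By Lemma~\ref{l-office}, a crew can keep its $R$ outgoing and $R$ incoming words in its office.

Call labels $u$ and $v$, possibly equal, {\em linked\/} if both crews exist and both channels $(u,v)$ and $(v,u)$ are open.
The crews proceed as follows.
\begin{enumerate}
\item
Each crew sends a greeting to all labels and answers the greetings it receives.
It thereby learns its links.
\item
Each crew runs {\sc Select} on its vector of links.
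If more than $R/2$ labels are selected, then it becomes a candidate and tells all crews linked to it.
\item
Each crew that hears from a candidate votes for the smallest label among the candidates it heard from.
\item
A candidate becomes a chief if all the crews it selected voted for it.
The first $R/2$ of them are its helpers.
\end{enumerate}
Each of these steps takes constant time with the help of the offices.

Any two candidates in a district have selected a common crew, and this crew votes once.
So there is at most one chief.
If there is any candidate, then the one with the smallest label becomes a chief.

In a rich district at most $R/16$ labels are unused.
At most $1/16$ of its nodes are dead, so at most $R^2/16$ channels are closed.
Hence at most $2R^2/16+2R^2/16=R^2/4$ ordered pairs of labels are not linked.
Some crew therefore has at least $3R/4$ links.
It selects at least $3R/4-R/\log R>R/2$ of them and becomes a candidate.
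\end{proof}

A chief can {\em survey\/} any district $D$ of the current phase in constant time, however poor $D$ is.
It assigns two segments of $D$ to each helper.
A helper has as many members as a segment has nodes, so it reads both segments in full and reports the heads of $j$-crews found there.
The chief runs {\sc Select} on the vector that indicates the segments containing a head.
This numbers all but at most $R/\log R$ of the crews of $D$, consecutively and in increasing order.
The outcome depends only on $D$, and not on the chief that makes the survey.

For $6\le j<J$, phase $j$ begins with the choice of chiefs and continues with $d'$ rounds.
In round $i$, the chief of a district $D$ {\em serves\/} the district $\sigma_i(D)$.
It knows this district as the one containing $\sigma_i(h)$, where $h$ is its own head.
To serve a district, the chief surveys it and cuts the selected crews into consecutive groups of $r_{j+1}$.
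To the head of each crew in a complete group it writes an instruction, consisting of the position of that crew in the group and the head of the first crew of the group.

Instructions are kept in separate words and take effect only after the last round.
In one round a district is served by at most one chief, because $\sigma_i$ permutes the districts.
Chiefs that serve it in different rounds write identical instructions.
At the end of the phase, the members of an instructed crew update their ranks and heads, and all other crews are dismissed.
The complete groups are now pairwise separated $(j+1)$-crews.
The phase takes constant time.

The next lemma is the main point of the analysis.

\begin{lemma}
\label{l-loss}
For $0\le j\le J$, at most $3\eta N$ nodes are outside crews when phase $j$ begins.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the set of these nodes, including the dead ones.
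These sets increase with~$j$.
Let $U_j$ be the union of all districts that were not served in phases before~$j$.

A served district of phase $i\ge0$ loses at most $R_i/\log R_i+r_{i+1}$ crews in that phase.
By (\ref{e-round}), this is at most a fraction $2/\log R_i$ of its nodes.
The same bound holds in phase $-1$, where the fraction is below $k_0/b_{-1}=r_0/R_{-1}$.
By (\ref{e-sum}), all these losses amount to at most $\eta N$ nodes.
Adding the dead nodes gives
\[
|\Lambda_j|\le|U_j|+2\eta N.
\]
It remains to show that $|U_j|<\eta N$, which we do by induction.
The sets $U_0,\ldots,U_6$ are empty.

Suppose that $6\le j<J$ and $|U_j|<\eta N$.
Let $P$ be the union of the poor districts of {\em all\/} phases $6,\ldots,j$.
Each of these districts has more than $1/16$ of its nodes in $\Lambda_j$.
They are aligned intervals, so the maximal ones among them are disjoint and cover~$P$.
As in the dyadic Hardy--Littlewood maximal inequality, it follows that
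\[
|P|\le16\,|\Lambda_j|\le48\eta N<N/2.
\]
Now let $x\in U_{j+1}$.
Then $x$ lies in a district $D$ that was not served in one of the phases $6,\ldots,j$.
For every $i$, the set $\sigma_i^{-1}(D)$ is a district of that phase which had no chief.
By Lemma~\ref{l-chief} it was poor, and so $\sigma_i^{-1}(x)\in P$.
Thus no $\sigma_i$ maps a point of $[N]\setminus P$ into $U_{j+1}$.
The family is $\eta$-mixing and $|[N]\setminus P|>N/2$, so $|U_{j+1}|<\eta N$.
\end{proof}

Note that the proof uses the same permutations for all phases.
With a separate expander for each phase, the argument would bound only the loss of a single phase by $\eta N$.

\noindent
{\bf Stage 4:} The nodes are numbered.

In phase $J$ there is a single district.
It is rich by Lemma~\ref{l-loss}, since $3\eta<1/16$, so it has exactly one chief.
The chief surveys the district and tells every selected crew its number.
The member of rank $y$ in crew number $c$ takes the {\em virtual address\/} $ck_J+y$.
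These addresses form the set $[M]$, where
\[
M\ge(1-3\eta)N-N/\log R_J\ge N/2.
\]
The node with virtual address $0$ is the {\em root}.
The helpers of the chief write $M$, the index of the root and the index of the root's owner into the records of all live nodes, two segments per helper.
Finally, the crews that were not selected are dismissed.

\begin{theorem}
\label{t-pre}
Let $0<f_p,f_s,\eps<1$ be constants.
On a Common CRCW PRAM with $n$ processors, $m\ge n$ cells and faults as in Section~\ref{model}, the preprocessing is deterministic and takes time $\cO(\frac mn\log\log n)$.
This is $\cO(\log\log n)$ if $m=\cO(n)$.
When it ends:
\begin{enumerate}
\item[(a)]
exactly one operational processor is the leader, and all but at most $\eps n$ operational processors know its index;
\item[(b)]
every number in $[n]$ is held by exactly one operational processor, and each processor holds $\cO(1)$ numbers.
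\end{enumerate}
\end{theorem}

\begin{proof}
Stage~1 takes time $\cO(m/n+\log\log n)$.
It is followed by $J+2=\cO(\log\log n)$ phases, each consisting of $\cO(1)$ steps of the node machine.
The time bound follows from Lemma~\ref{l-nodes}.

The leader is the owner of the root.
Its index is known to every processor that runs a live node, which gives~(a).
For (b), the owner of the node with virtual address $c$ takes the numbers congruent to $c$ modulo~$M$.
There are $\cO(1)$ of them, since $M=\Omega(n)$, and a processor owns $\cO(1)$ nodes.
\end{proof}

The leader cannot be made known to all operational processors in this time when $m=\cO(n)$.
As observed in~\cite{CGP}, the adversary can isolate a processor by destroying all the cells that it would try.

\section{Simulation Proper}
\label{simulation}

Cell $c\in[M]$ of the simulated machine is a word, initially zero, in the record of the node with virtual address~$c$.
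We have to provide the simulated processors and a way for them to find these nodes.

Let $g$ be the largest level with $k_g\le N^{\eps/2}$.
We have $2\le g<J$, because $n$ is large and $k_J=N/R_J\ge N^{1-2/q}$.
By the choice of $g$ and $q$,
\begin{equation}
\label{e-dir}
k_{g-2}\ge k_{g+1}^{0.97}\ge N^{\eps/3}\ge N^{2/q}\ge R_J.
\end{equation}
In particular $e_{g-2}\ge(\eps/3)e_J$.
The exponents decrease by a factor of at most $1-\frac1{2q}$ from one level to the next, so $J-(g-2)\le2q\ln(3/\eps)\le H$.
Thus all the levels $g-2,\ldots,J$ are recent.

Simulated processor $p$ is played by the $g$-crew with virtual addresses $pk_g,\ldots,(p+1)k_g-1$.
The head of this crew holds the registers and executes the instructions.
The number of available crews is $M/k_g\ge N^{1-\eps/2}/2\ge n^{1-\eps}$.

\noindent
{\bf Building directories.}
For $g\le j\le J$, every $j$-crew $C$ gets a directory with $r_j$ entries.
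Entry $y$ is the head of the $y$th $(j-1)$-crew of~$C$.
It is stored at the member of $C$ of rank $y$, in a word reserved for this level.
There is also a root directory, with at most $R_J$ entries.
Its entry $y$ is the head of $J$-crew number $y$, and is stored at the member of rank $y$ in $J$-crew number~$0$.

By (\ref{e-dir}), a directory fits in the first $(g-2)$-crew of the crew that holds it, and these two crews have the same head.
By Lemma~\ref{l-find}, a crew of level at least $g-1$ that knows this head can locate any entry in constant time.
Each entry is filled in by the crew that it describes.
That crew has level at least $g-1$, and it knows the relevant head and its own position.
The levels are handled one after another, so all directories are built in a constant number of steps.
This is done once.

\noindent
{\bf Accessing a cell.}
Suppose that a $g$-crew needs virtual address~$c$.
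It reads entry $\lfloor c/k_J\rfloor$ of the root directory and obtains the head of the $J$-crew containing that address.
For $j=J,J-1,\ldots,g$, it then reads entry
\[
\lfloor(c\bmod k_j)/k_{j-1}\rfloor
\]
of the directory of the $j$-crew just found.
This yields the head of the $(g-1)$-crew containing the address.
A last application of Lemma~\ref{l-find} finds the member of rank $c\bmod k_{g-1}$ in that crew, which is the required node.

\begin{theorem}
\label{t-sim}
Under the assumptions of Theorem~\ref{t-pre}, and after its preprocessing, the faulty machine deterministically simulates a fault-free Common CRCW PRAM with $n^{1-\eps}$ processors and $\Omega(n)$ cells.
Each simulated step takes time $\cO(m/n)$ in the worst case.
In particular, the slowdown is constant if $m=\cO(n)$.
\end{theorem}

\begin{proof}
Locating a cell takes $J-g+3=\cO(1)$ applications of Lemma~\ref{l-find}, which all $g$-crews perform simultaneously.
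Their heads then make all the reads, followed by all the writes.
Two heads write to the same word only if the processors they play write to the same cell, so the Common rule is respected.
A simulated step thus takes $\cO(1)$ steps of the node machine, and Lemma~\ref{l-nodes} gives the bound.
\end{proof}

\section{Lower Bounds}
\label{lower}

We prove lower bounds for leader election.
They apply to every preprocessing that puts a single physical processor in charge of each simulated processor, since the one in charge of the first simulated processor is then a leader.
In this section word size, local memory and local computation are unrestricted, and each processor may have its own program.

A set of faulty processors is described by a vector $z\in\{0,1\}^n$, with $z_p=1$ if processor $p$ is faulty.
Both proofs use the fact that there is no leader when every processor is faulty.

\begin{lemma}
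\label{l-degree}
Let $L$ be a real polynomial that equals $1$ at every $z\in\{0,1\}^n$ with at most $u$ ones, and equals $0$ at $(1,\ldots,1)$.
Then $L$ has degree greater than~$u$.
\end{lemma}

\begin{proof}
We may assume that $L$ is multilinear.
The polynomial $L-1$ is nonzero, so it has a monomial whose set of variables $S$ is minimal under inclusion.
At the indicator vector of $S$, the value of $L-1$ is the coefficient of this monomial, which is nonzero.
Hence $|S|>u$.
\end{proof}

\begin{theorem}
\label{t-crcw}
Suppose that a deterministic Priority CRCW PRAM with $n$ processors elects a leader in $t\ge1$ steps whenever at most $u$ processors and at most $v\ge1$ cells are faulty.
Then
\[
\bigl(\lceil tn/v\rceil+1\bigr)^{2^{t+1}}>u.
\]
In particular, $t\ge(1-o(1))\log\log n$ for any constant fractions $f_p,f_s>0$ of faults and any $m\ge n$.
\end{theorem}

\begin{proof}
Put $K=\lceil tn/v\rceil$ and $s_j=(K+1)^{2^j}$.
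The state of a cell is its content, and the state of a processor determines its next access.
Being faulty counts as one more state.
Under the Priority rule, an execution is defined for every pattern of faults, whether allowed or not.

We construct sets of cells $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq F_t$.
A {\em $j$-pattern\/} consists of an arbitrary set of faulty processors and a set of faulty cells that contains~$F_j$.
We maintain the invariant that, over all $j$-patterns, every processor and every cell has at most $s_j$ possible states after step~$j$.
This holds for $j=0$, since $s_0\ge2$.

Given $F_j$, consider the at most $ns_j$ pairs formed by a processor and one of its possible states after step~$j$.
Each pair addresses at most one cell in step $j+1$.
Call a cell crowded if more than $Ks_j$ pairs address it.
There are at most $n/K$ crowded cells, and we add them to $F_j$ to obtain $F_{j+1}$.

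Every $(j+1)$-pattern is also a $j$-pattern.
The new state of a processor is determined by its old state and the old state of the addressed cell, which gives at most $s_j^2=s_{j+1}$ possibilities.
A crowded cell is now always faulty.
Any other cell keeps its state or receives one of at most $Ks_j$ values, which gives at most $(K+1)s_j\le s_{j+1}$ possibilities.
So the invariant is preserved, and in the end $|F_t|\le tn/K\le v$.

Now let the set of faulty cells be exactly $F_t$, so that all states are functions of~$z$.
Let $D_j$ be the largest number of coordinates of $z$ on which the state of a single processor or cell after step $j$ depends.
Then $D_0\le1$.
The state of a processor after step $j+1$ is a function of its previous state and the previous states of the at most $s_j$ cells that it can address.
An operational cell is not crowded.
Its state is therefore a function of its previous state and the previous states of the at most $Ks_j$ processors that can address it.
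Hence $D_{j+1}\le(1+Ks_j)D_j\le s_{j+1}D_j$, and
\[
D_t\le s_1s_2\cdots s_t\le(K+1)^{2^{t+1}}.
\]

Let $L(z)$ be the number of leaders after step~$t$.
It is a sum of $n$ functions, each depending on at most $D_t$ coordinates, so it is a polynomial of degree at most~$D_t$.
It satisfies the assumptions of Lemma~\ref{l-degree}, and therefore $D_t>u$.

For $u=\lfloor f_pn\rfloor$ and $v=\lfloor f_sm\rfloor$ we have $K=\cO(t)$.
The inequality $2^{t+1}\log(K+1)>\log u$ then gives $t\ge(1-o(1))\log\log n$.
\end{proof}

Theorems~\ref{t-pre} and~\ref{t-crcw} show that, for $n\le m=\cO(n)$, deterministic leader election takes time $\Theta(\log\log n)$ under both the Common and the Priority rule.
The last theorem shows that concurrent writing is needed for this.

\begin{theorem}
\label{t-crew}
If a deterministic CREW PRAM with fault-free memory elects a leader in $t$ steps whenever at most $u$ processors are faulty, then $2^t>u$.
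In particular, $t\ge\log n-\cO(1)$ for any constant fraction $f_p>0$ of faulty processors.
\end{theorem}

\begin{proof}
Call $z$ allowed if it has at most $u$ ones.
We consider only the finitely many states and contents that occur for allowed~$z$.
For each step $j$ we define polynomials $A^j_{p,s}$ and $B^j_{c,y}$ of degree at most~$2^j$.
At allowed $z$, the first indicates that processor $p$ is operational and in state $s$ after step $j$, and the second indicates that cell $c$ holds~$y$.

For $j=0$, take $1-z_p$ for the initial state of $p$, zero for its other states, and constants for the cells.
Define $A^{j+1}_{p,s}$ as a sum over the ways of entering state~$s$.
A state $s'$ that leads to $s$ on reading $y$ from $c$ contributes $A^j_{p,s'}B^j_{c,y}$.
A state $s'$ that leads to $s$ without reading contributes $A^j_{p,s'}$.
Let $W_{c,y}$ be the sum of $A^j_{p,s}$ over the pairs $(p,s)$ that write $y$ to $c$, and put
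\[
B^{j+1}_{c,y}=W_{c,y}+B^j_{c,y}\Bigl(1-\sum_{y'}W_{c,y'}\Bigr).
\]
This is correct at allowed $z$, because there at most one processor writes to $c$ in a step.
The degrees at most double.

By induction, every $A^j_{p,s}$ is a multiple of $1-z_p$.
The sum of $A^t_{p,s}$ over all processors $p$ and leader states $s$ is therefore $0$ at $(1,\ldots,1)$.
It is $1$ at every allowed $z$, so Lemma~\ref{l-degree} gives $2^t>u$.
\end{proof}

Two questions remain open.
One is whether preprocessing time $\cO(m/n+\log\log n)$ can be achieved for all~$m$.
The other is whether deterministic preprocessing in time $\cO(\log\log n)$ can give constant slowdown for $n/\log^{\cO(1)}n$ simulated processors.

\end{document}
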